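# A SEPARATION-FREE PROOF OF FIRST-ORDER OPTIMALITY CONDITIONS IN LIPSCHITZ PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Introduction

F. H. Clarke [5] and J. B. Hiriart-Urruty [8] expressed necessary conditions for locally Lipschitz programs in terms of generalized gradients. Y. Yoshinaga [12, Theorem 2] sharpened the Fritz John condition for problems in a Banach space with finitely many inequalities and one set constraint. In his theorem each generalized gradient is replaced by any convex weak\* compact set whose support function majorizes the upper Dini derivative. The tangent cone is replaced by any closed convex subcone $M$ of the contingent cone.

His proof first excludes common descent directions and then passes to multipliers by infinite-dimensional duality. The second step rests on three facts: the bipolar theorem for $M$, the closedness of the sum of a weak\* compact set and a weak\* closed set, and strict separation in the weak\* topology. One may quote a minimax theorem such as that of K. Fan [7] instead, but the difficulty then lies in the quoted theorem. Among later works, M. Bachir and R. Lyu [1] obtain a related rule for Dini derivatives from a generalized Farkas lemma, and the elementary proof of Ş. İ. Birbil, J. B. G. Frenk and G. J. Still [2] concerns smooth finite-dimensional problems.

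The aim of this paper is to prove Yoshinaga's theorem in full without any of these tools. If no multipliers exist, we minimize a finite sum of squares on a compact set, and one differentiation gives a formula for a descent direction in $M$. Only the basic properties of compact sets are assumed known. The sum of squares is a device borrowed from game theory [3], [10], and the descent argument is classical. The contribution here is to show that this one minimization does all the work of the duality step.

Section 1 fixes the notation and gives an estimate for difference quotients. Section 2 constructs the descent direction. Section 3 proves the main theorem and compares the two proofs. Section 4, which is not needed for the main theorem, recovers the Kuhn–Tucker conditions of [12] under calmness and under its constraint qualification (U).

## 1. Derivatives of functions

Throughout, $X$ is a real normed space, and its dual $X^*$ carries the weak\* topology. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$ for $r\in\mathbb R$. The support function of $B\subset X^*$ is

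$$\delta^*(d\mid B)=\sup_{\xi\in B}\langle d,\xi\rangle\qquad(\sup\emptyset=-\infty).$$

DEFINITION 1. The upper Dini derivative of $g:X\to\mathbb R$ at $x_0$ is

$$g^\square(x_0;d)=\limsup_{t\downarrow0}\,[g(x_0+td)-g(x_0)]\,t^{-1}.$$

DEFINITION 2. The contingent cone $T(Q;x_0)$ of $Q\subset X$, also called the cone of adherent displacements, consists of the vectors $d$ for which there are $t_n>0$ and $v_n\in X$ with

$$x_n=x_0+t_nv_n\in Q,\qquad x_n\to x_0,\qquad v_n\to d.\tag{1.1}$$

PROPOSITION 1. *If (1.1) holds with $d\ne0$ and $g$ is Lipschitz near $x_0$, then*

$$\limsup_{n\to\infty}\,[g(x_n)-g(x_0)]\,t_n^{-1}\le g^\square(x_0;d).$$

PROOF. Since $t_nv_n\to0$ and $v_n\to d\neq0$, we have $t_n\to0$. If $L$ is a Lipschitz constant, then $g(x_n)\le g(x_0+t_nd)+Lt_n\|v_n-d\|$ for large $n$. Subtract $g(x_0)$, divide by $t_n$ and take the upper limit. ∎

This standard estimate also occurs in the proof of [12, Theorem 1].

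## 2. Convex cones

By a convex cone we mean a set $M\subset X$ that is stable under addition and under multiplication by positive numbers. Its polar is

$$M^\circ=\{\xi\in X^*\mid\langle d,\xi\rangle\le0\quad\forall d\in M\}.$$

PROPOSITION 2. *Let $K\subset X^*$ be nonempty, convex and $w^*$-compact, and let $M\subset X$ be a convex cone. If $0\notin K+M^\circ$, then $\delta^*(d\mid K)<0$ for some $d\in M$.*

PROOF. The assumption says that each $\xi\in K$ is negative at some point of $M$. Thus the open sets $\{\xi\mid\langle v,\xi\rangle<0\}$, $v\in M$, cover $K$. Let $d_1,\dots,d_k\in M$ give a finite subcover. The continuous function

$$\Phi(\xi)=\sum_{j=1}^k\bigl(\langle d_j,\xi\rangle^-\bigr)^2$$

is then positive on $K$. Let $\zeta$ minimize $\Phi$ on $K$, and put

$$d=\sum_{j=1}^k\langle d_j,\zeta\rangle^-\,d_j.\tag{2.1}$$

The coefficients are nonnegative and not all zero, so $d\in M$.

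Let $\xi\in K$. The segment from $\zeta$ to $\xi$ lies in $K$, and the derivative of $r\mapsto(r^-)^2$ is $-2r^-$. Hence

$$0\le\lim_{t\downarrow0}\,[\Phi(\zeta+t(\xi-\zeta))-\Phi(\zeta)]\,t^{-1}=-2\langle d,\xi-\zeta\rangle.$$

Therefore $\delta^*(d\mid K)=\langle d,\zeta\rangle$. Since $r^-r=-(r^-)^2$, this number equals $-\Phi(\zeta)<0$. ∎

The statement of Proposition 2 is a known consequence of the minimax theorem, and the passage to a finite subcover is customary in that subject (cf. [7]). Minimizing $\Phi$ is a form of the nearest-point argument of J. von Neumann and O. Morgenstern [11]. Squared positive parts were used for games by G. W. Brown and J. von Neumann [3] and by H. Nikaidô [10]. J. Calder [4] gives a simplified version of Nikaidô's proof in finite dimensions, which integrates over both strategy sets and ends with a further averaging. Neither is needed above, because the negative gradient of $\Phi/2$ at $\zeta$ is already an element of the cone $M$.

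EXAMPLE. Let $M=X=\mathbb R^p$ with the Euclidean norm, let $0\notin K$, and take the coordinate vectors and their negatives as the $d_j$. Then $\Phi(\xi)=\|\xi\|^2$ and $d=-\zeta$. In this case (2.1) is the familiar steepest descent direction of minimax problems (cf. [6]).

## 3. Necessary conditions of Fritz John type

Let $Q_0\subset X$, let $m\ge0$, and let $g_0=f,\ g_1,\dots,g_m$ be real functions on $X$. We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in Q_0,\quad g_i(x)\le0\quad(1\le i\le m).\tag{3.1}$$

For a feasible point $x_0$, put $I=\{i\ge1\mid g_i(x_0)=0\}$.

THEOREM 1. *Suppose that $x_0$ solves (3.1) locally and that $g_0,\dots,g_m$ are Lipschitz near $x_0$. Let $M\subset T(Q_0;x_0)$ be a convex cone, and let $B_0,\dots,B_m\subset X^*$ be convex $w^*$-compact sets with*

$$g_i^\square(x_0;d)\le\delta^*(d\mid B_i)\qquad\forall d\in X.\tag{H}$$

*Then there is $\lambda=(\lambda_0,\dots,\lambda_m)$ such that*

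(a) $\lambda_i\ge0\quad(0\le i\le m)$,

(b) $\sum_{i=0}^m\lambda_i=1$,

(c) $\lambda_ig_i(x_0)=0\quad(1\le i\le m)$,

(d) $0\in\sum_{i=0}^m\lambda_iB_i+M^\circ$.

PROOF. Let $\Lambda$ be the simplex of all $\lambda$ satisfying (a)–(c), and put

$$K=\Bigl\{\sum_{i=0}^m\lambda_i\xi_i\Bigm|\lambda\in\Lambda,\ \xi_i\in B_i\Bigr\}.\tag{3.2}$$

This set is compact, being a continuous image of $\Lambda\times B_0\times\dots\times B_m$. It is convex, since $\Lambda$ is convex and $\alpha B_i+\beta B_i=(\alpha+\beta)B_i$ for $\alpha,\beta\ge0$. By (H) at $d=0$ no $B_i$ is empty, so $K$ is nonempty and contains $B_i$ for each $i\in\{0\}\cup I$.

Suppose that (d) fails for every $\lambda\in\Lambda$, that is, $0\notin K+M^\circ$. Proposition 2 gives $d\in M$ with $\delta^*(d\mid K)<0$. In particular $d\ne0$. Take $x_n\in Q_0$ and $t_n$ as in (1.1). By Proposition 1 and (H),

$$\limsup_{n\to\infty}\,[g_i(x_n)-g_i(x_0)]\,t_n^{-1}\le\delta^*(d\mid B_i)\le\delta^*(d\mid K)<0\qquad(i\in\{0\}\cup I).$$

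For large $n$ we thus have $f(x_n)<f(x_0)$ and $g_i(x_n)<0$ for $i\in I$. The remaining constraints hold at $x_n$ for large $n$ by continuity. Since $x_n\to x_0$, the point $x_0$ is not a local solution, a contradiction. ∎

When $X$ is complete and $M$ is closed, Theorem 1 gives [12, Theorem 2], with the nonzero multiplier normalized by (b).

*Remark.* The saving over the proof in [12] can be stated precisely. That proof uses the bipolar identity

$$M=\{d\in X\mid\delta^*(d\mid M^\circ)\le0\}$$

for closed convex cones. Already for $M=\{0\}$, the identity implies that every nonzero Banach space has a nonzero bounded linear functional. W. A. J. Luxemburg and M. Väth [9] showed that this last assertion implies the Hahn–Banach extension theorem. It cannot be proved in Zermelo–Fraenkel set theory with dependent choice, provided that theory is consistent.

The proof above makes only finitely many choices, since the sequences in (1.1) are supplied by Definition 2. With compactness defined by open covers, the facts used about simplices, finite products, continuous images and minima also require no axiom of choice. Theorem 1 is therefore proved in Zermelo–Fraenkel set theory alone, so the Hahn–Banach theorem is not concealed in any step. That theorem may still be needed to produce particular sets $B_i$ satisfying (H), such as Clarke's generalized gradients. Here, as in [12, Theorem 2], these sets are given.

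## 4. Constraint qualifications

For $\eta>0$ and $s\in\mathbb R^m$, put

$$\phi_\eta(s)=\inf\{f(x)\mid x\in Q_0,\ \|x-x_0\|<\eta,\ g_i(x)\le s_i\ (1\le i\le m)\},$$

where $\inf\emptyset=+\infty$. If $x_0$ is a local solution of (3.1), then $\phi_\eta(0)=f(x_0)$ for all small $\eta$.

DEFINITION 3. Problem (3.1) is calm at $x_0$ with constant $\rho\ge0$ if, for some $\eta>0$ and all $s$ near $0$,

$$\phi_\eta(s)\ge f(x_0)-\rho\sum_{i=1}^m|s_i|.\tag{4.1}$$

This notion is due to Clarke [5]. When $\phi_\eta(0)=f(x_0)$, the existence of such a $\rho$ is equivalent to the condition

$$\liminf_{s\to0}\,[\phi_\eta(s)-\phi_\eta(0)]\,\|s\|^{-1}>-\infty$$

used in [12]. The nonzero right-hand sides allowed there can be absorbed into the $g_i$ without affecting (H).

THEOREM 2. *Under the assumptions of Theorem 1, suppose that (3.1) is calm at $x_0$ with constant $\rho$. Then (c) and (d) hold for some $\lambda$ with $\lambda_0=1$ and $0\le\lambda_i\le\rho$ $(1\le i\le m)$.*

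PROOF. Define $K$ by (3.2), now with

$$\Lambda=\{\lambda\mid\lambda_0=1,\ \ 0\le\lambda_i\le\rho\ \ (i\in I),\ \ \lambda_i=0\ \ (i\notin\{0\}\cup I)\}.$$

As before, $K$ is nonempty, convex and compact. If the assertion fails, Proposition 2 gives a nonzero $d\in M$ such that, with $b_i=\delta^*(d\mid B_i)$,

$$b_0+\rho\sum_{i\in I}b_i^+=\delta^*(d\mid K)<0.\tag{4.2}$$

Take $x_n\in Q_0$ and $t_n$ as in (1.1), and put $s^n_i=g_i(x_n)^+$ for $1\le i\le m$. Then $s^n\to0$, and its components outside $I$ vanish for large $n$. For large $n$ we also have $f(x_n)\ge\phi_\eta(s^n)$, so (4.1) yields

$$0\le f(x_n)-f(x_0)+\rho\sum_{i\in I}[g_i(x_n)-g_i(x_0)]^+.$$

Divide by $t_n$ and take the upper limit. Proposition 1 and (H) give $0\le b_0+\rho\sum_{i\in I}b_i^+$, contrary to (4.2). ∎

This proves [12, Theorem 3]. The last displayed inequality is Clarke's exact penalty inequality [5], needed here only along one sequence.

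THEOREM 3. *Under the assumptions of Theorem 1, suppose that*

$$\text{some }d_0\in M\text{ satisfies }\ \delta^*(d_0\mid B_i)<0\quad\forall i\in I.\tag{U}$$

*Then (a), (c) and (d) hold for some $\lambda$ with $\lambda_0=1$.*

PROOF. Theorem 1 gives $\lambda$ satisfying (a)–(c) and $\xi_i\in B_i$ with $-\sum_i\lambda_i\xi_i\in M^\circ$. Hence $\sum_i\lambda_i\langle d_0,\xi_i\rangle\ge0$. If $\lambda_0$ were zero, this sum would be a convex combination of negative numbers by (U). Thus $\lambda_0>0$, and we may divide $\lambda$ by $\lambda_0$ because $M^\circ$ is a cone. ∎

This is [12, Theorem 4], and its deduction from the Fritz John condition is the usual one.
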